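# When Is It Safe to Estimate, Then Optimize? Regret Tails and the Log-Convex Hull of a Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** A statistical model can be turned into a decision by fitting it first and optimizing afterwards (ETO), or by fitting it directly to the decision cost (IEO). Existing theory favors ETO when the model is correct or nearly so, but does not resolve the probability of a large regret. We compare these probabilities for general costs, all regret thresholds and any amount of misspecification. We first find the exact worst-case exponential rate at which the tail of ETO can exceed that of IEO. This rate vanishes throughout a parametric model if and only if the model is an exponential family with a convex natural parameter set. In every other parametric model, every cost-independent estimator with values in the model loses exponentially on some decision problem, although the model is correct. We then identify the best cost-independent method that never loses: maximum likelihood over the log-convex hull of the model. Finally, for smooth costs in exponential families, we prove first-order stochastic dominance of the truncated regrets for all large sample sizes, with no error term.

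## 1 INTRODUCTION

Decisions under uncertainty are often computed from a fitted distribution. Estimate-then-optimize (ETO) fits that distribution by maximum likelihood, without reference to the cost. Integrated estimation-optimization (IEO) chooses the fit whose decision has the lowest empirical cost (Donti et al., 2017; Elmachtoub and Grigas, 2022). One ETO fit serves every downstream problem, whereas IEO must be retrained for each. It is therefore important to know when ignoring the cost is harmless.

The prevailing answer is that it is harmless when the model is right. Elmachtoub et al. (2023) show that the limiting regret of ETO is then stochastically smaller than that of IEO, and Hu et al. (2022) obtain faster rates for linear costs. Lan et al. (2025) describe the tradeoff under local misspecification. Lam (2021) and Lam and Wang (2026) study first-order improvements of empirical optimization.

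Our starting point is Elmachtoub, Lam, Lan and Zhang (2025), who compare regret tails at finite sample sizes. Their Theorem 5 bounds the tail of ETO by that of IEO in nearly correct models, and they interpret it as protection against very large regrets. The bound has an additive error of order at least $n^{-1/2}$. At a fixed threshold above the limiting regrets, both tails are typically exponentially small, so their order remains undetermined.

We show that this protection depends on the shape of the model as well as on its correctness.

1. We compute the worst-case exponential rate of the ratio of the two tails, over all costs and thresholds (Theorem 1). It is a cost-free measure of misspecification, and it can be positive for a correct model.
2. The rate vanishes throughout the model exactly when the model is closed under geometric averaging. Otherwise no choice of estimator within the model removes the loss (Theorem 2).
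3. Among all cost-independent methods that never lose, maximum likelihood over geometric averages of the model has the best tail exponent, up to ties, for every cost and threshold at once (Theorem 3).
4. In exponential families the additive error can be removed entirely (Theorem 4). In curved models this fails even for cost-dependent procedures that merely agree with ETO on typical samples (Proposition 3).

The closest earlier work is in large-deviation estimation theory. Bahadur (1960) bounds the error exponent of consistent estimators. Kester and Kallenberg (1986) show that maximum likelihood attains this bound in convex exponential families, and that curved families generally have no optimal estimator. Fu (1982) relates the local shortfall to the curvature of Efron (1975). Apart from the treatment of ties, the sufficiency of exponential families in Theorem 2 follows from their ideas. Its converse needs a different argument, because a method can miss Bahadur's bound and still beat IEO.

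We also draw on the geometry of log-convex families (Csiszár and Matúš, 2003), whose Euclidean analogue is the characterization of convex sets by their nearest-point maps (Phelps, 1957). Van Parys et al. (2021) use large deviations to optimize a different criterion, out-of-sample disappointment.

## 2 SETUP AND PRELIMINARIES

The data $z_1,\dots,z_n$ are i.i.d. from $P$ on a measurable space. The model is $\mathcal M=\{P_\theta:\theta\in\Theta\}$, and it is *well-specified* if $P\in\mathcal M$. The following assumption is in force throughout.

**Assumption 1.** $(\Theta,d)$ is a compact metric space, and $P,P_\theta$ have positive densities $p,p_\theta$ with respect to a common measure. There are a function $K\ge0$ and a constant $a>0$ such that, for all $\theta,\theta',z$,
$$|\log p_\theta(z)-\log p_{\theta'}(z)|\le K(z)\,d(\theta,\theta'),\qquad |\log p_\theta(z)-\log p(z)|\le K(z),$$
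with $\mathbb E_Pe^{aK}<\infty$ and $\sup_\theta\mathbb E_\theta e^{aK}<\infty$.

The assumption persists, with $2K$ in place of $K$, when $P$ is replaced by a member of $\mathcal M$. It covers regular exponential families, Gaussian mixtures and Student location-scale families on compact interior parameter sets. It also allows infinite-dimensional $\Theta$.

**Definition 1 (Decision Problem and Regret).** A *problem* consists of a compact metric space $\Omega$ and a measurable cost $c(w,z)$, continuous in $w\in\Omega$. Its envelope $F=\sup_w|c(w,\cdot)|$ must satisfy $\mathbb E_PF<\infty$ and $\sup_\theta\mathbb E_\theta F<\infty$. Write $v(w,Q)=\mathbb E_Qc(w,z)$. The *regret* is $R(w)=v(w,P)-\min_{w'}v(w',P)$.

No convexity, smoothness or uniqueness is required, so combinatorial and newsvendor problems are included.

### 2.1 Data-Driven Optimization Approaches

A *decision-blind method* is a sequence of possibly randomized estimates $\hat P_n$ of $P$ that do not depend on the problem. It returns a minimizer of $v(\cdot,\hat P_n)$ over $\Omega$. All minimizers are chosen measurably, with arbitrary tie-breaking.

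**ETO** uses $\hat P_n=P_{\hat\theta}$, where $\hat\theta$ maximizes the likelihood over $\Theta$.

**IEO** minimizes $v(\cdot,P_n)$ over $\Omega$, where $P_n$ is the empirical distribution. Taking $\Omega$ to be the set of oracle decisions $w_\theta\in\arg\min v(\cdot,P_\theta)$ gives the IEO of Elmachtoub et al. (2025), with regret shifted by a constant. On a larger set it is sample average approximation, and we use one name for both.

Call a problem *reduced* if each decision is the unique optimum for some member of $\mathcal M$. Our positive results hold on all problems, while the counterexamples behind Theorem 2 are reduced.

For a method $A$ with regret $R^A$, define
$$\mathcal L^A(P,c,t)=\limsup_{n\to\infty}\frac1n\log\frac{\mathbb P(R^A>t)}{\mathbb P(R^{\rm IEO}>t)},$$
where a zero numerator counts as $-\infty$.

**Definition 2 (Safety).** A decision-blind method is *safe* on $\mathcal M$ if $\mathcal L^A(P,c,t)\le0$ for every $P\in\mathcal M$, every problem with bounded cost, and every $t$.

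Safety is much weaker than stochastic dominance. It only asks that the method not be exponentially worse than IEO when its model is correct.

**Example 1 (Threshold Problems).** One may pay $b$ for a random payoff $f(z)$. Thus $\Omega=\{0,1\}$, $c(0,z)=0$ and $c(1,z)=b-f(z)$. If $b>\log\mathbb E_Pe^f$, then paying is wrong by Jensen's inequality, and
$$\mathbb P(R^{\rm IEO}>0)\le\mathbb P(P_nf\ge b)\le\exp\{-n(b-\log\mathbb E_Pe^f)\}.\tag{1}$$

### 2.2 Log-Convex Models

**Definition 3 (Log-Convex Hull).** The model is *log-convex* if it contains the distribution with density proportional to $p_\theta^{1-s}p_{\theta'}^{s}$ for all $\theta,\theta'$ and $s\in[0,1]$. Its *log-convex hull* $\mathcal H$ consists of the distributions $P_\pi$ with densities
$$p_\pi(z)=Z_\pi^{-1}\exp\Big(\int\log p_\theta(z)\,\pi(d\theta)\Big),$$
where $\pi$ ranges over probability measures on $\Theta$.

Members of $\mathcal H$ are known as logarithmic opinion pools (Genest and Zidek, 1986).

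**Notation.** We write $\mathbb E_\theta$ for expectation under $P_\theta$, $P_nf$ for a sample mean, and $\mathbb P$ for probability under $P$. The relative entropy is $\mathrm{KL}(Q\|P)=\mathbb E_Q\log(dQ/dP)$, and $\theta^{\rm KL}$ minimizes $\mathrm{KL}(P\|P_\theta)$. The relation $X\preceq_{\rm st}Y$ means $\mathbb P(X>x)\le\mathbb P(Y>x)$ for all $x$.

**Table 1.** The worst-case exponent $\Delta(P)$ of the ratio of the ETO tail to the IEO tail. Here $\varepsilon$ is the oscillation of $\log(p/p_\theta)$ for any chosen $\theta$.

| Model | Exponent | Consequence |
|---|---|---|
| Log-convex, well-specified | $\Delta(P)=0$ | ETO is safe |
| Log-convex, misspecified | $0<\Delta(P)\le\varepsilon^2/8$ | The loss is at most quadratic in $\varepsilon$ |
| Not log-convex, well-specified | $\Delta(P)>0$ for some $P$ | No estimator within $\mathcal M$ is safe |

## 3 TAIL BOUNDS FOR GENERAL COSTS

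Define
$$J_P(\theta)=\sup\Big\{-\log\mathbb E_P\prod_{j=1}^m\Big(\frac{p_\theta}{p_{\theta_j}}\Big)^{\lambda_j}:\ m\ge1,\ \lambda_j\ge0,\ \theta_j\in\Theta\Big\},$$
$$\Delta(P)=\sup_{\theta\in\Theta}\big\{\mathrm{KL}(P_\theta\|P)-J_P(\theta)\big\}.$$
The exponent $\mathrm{KL}(P_\theta\|P)$ governs the chance that the sample resembles $P_\theta$. The exponent $J_P(\theta)$ governs the chance that maximum likelihood reports $P_\theta$ (Lemma 3). We always have $0\le J_P(\theta)\le\mathrm{KL}(P_\theta\|P)$. The largest gap between the two is exactly what ETO can lose.

**Theorem 1 (Exact Price of ETO).** Whether or not the model is well-specified,
$$\sup_{(\Omega,c),\,t}\mathcal L^{\rm ETO}(P,c,t)=\Delta(P).$$
If $\Delta(P)>0$, the supremum is approached by bounded threshold problems. These can be taken reduced in either of the following cases:

1. $P\in\mathcal M$.
2. $\Theta\subset\mathbb R^q$, and $\mathrm{KL}(P_\theta\|P)$ has an interior minimizer at which $\theta\mapsto p_\theta$ is $L^1$-differentiable with nonzero derivative.

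For log-convex models, $\Delta$ behaves like a squared distance to the model.

**Proposition 1.** For every model, $\Delta(P)\ge\mathrm{KL}(P_{\theta^{\rm KL}}\|P)$. If $\mathcal M$ is log-convex, then
$$\Delta(P)\le\sup_\theta\inf_{\theta'}\Big\{\log\mathbb E_\theta\frac p{p_{\theta'}}-\mathbb E_\theta\log\frac p{p_{\theta'}}\Big\}.$$
In particular, if some $\log(p/p_{\theta'})$ takes values in an interval of length $\varepsilon$, then for every problem and threshold,
$$\mathbb P(R^{\rm ETO}>t)\le e^{n\varepsilon^2/8+o(n)}\,\mathbb P(R^{\rm IEO}>t).$$

Both bounds on $\Delta$ are attained for $P=N(m,I)$ and $P_\theta=N(\theta,I)$ with $\Theta$ convex, where $\Delta(P)=\frac12\operatorname{dist}(m,\Theta)^2$.

Without log-convexity, ETO can lose in an ordinary smooth problem. The next example is in the spirit of Sievers (1978).

**Example 2 (Logistic Location).** Let $P_\theta$ be the logistic law centered at $\theta$, with $\Theta=\Omega=[-B,B]$, $P=P_0$ and $c(w,z)=(w-z)^2$. IEO is the clipped sample mean. Its asymptotic variance $\pi^2/3$ exceeds the value $3$ of ETO, so the limiting regret of ETO is stochastically smaller.

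Now fix $0<u<B$. Since $\mathbb E_Pe^{7z/8}<\infty$, we have $\mathbb P(R^{\rm IEO}>u^2)\le2e^{-n(7u/8-C)}$ for an absolute constant $C$. Choose $x>0$ with $\mathbb E_x\tanh(z/2)>1/3$, and let $Q=\frac14P_0+\frac34P_{u+x}$. The score $\tanh((z-u)/2)$ has positive mean under $Q$, so $\hat\theta>u$ with $Q$-probability tending to one. Also $\mathrm{KL}(Q\|P)\le\frac34(u+x)$. Lemma 1 then gives
$$\mathcal L^{\rm ETO}(P,c,u^2)\ge u/8-C-3x/4,$$
which is positive when $u$ and $B$ are large.

## 4 SAFE MODELS AND SAFE METHODS

We first determine when ETO is safe (Section 4.1), and then what should replace it otherwise (Section 4.2). Section 4.3 passes from exponents to the probabilities themselves.

### 4.1 Characterization of Safe Models

**Theorem 2 (Only Log-Convex Models Are Safe).** The following are equivalent.

1. $\mathcal M$ is log-convex.
2. $\Delta(P)=0$ for every $P\in\mathcal M$.
3. ETO is safe on $\mathcal M$.
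4. Some decision-blind method with $\hat P_n\in\mathcal M$ satisfies $\mathcal L^A(P,c,0)\le0$ for every $P\in\mathcal M$ and every bounded reduced threshold problem.

If $\Theta\subset\mathbb R^q$, they are also equivalent to:

5. $\mathcal M$ is an exponential family of dimension at most $q$ with a convex set of natural parameters.

We make two remarks on Theorem 2.

1. Statement 4 covers all estimators within the model, including penalized, robust and randomized ones. The failure therefore belongs to the model and cannot be blamed on maximum likelihood.
2. The failure does not depend on discrete decisions. Replace a threshold problem by the strongly convex cost $w(b-f(z))+w^2$ on $[0,1]$. A method still has positive regret when its estimate of $\mathbb E_Pf$ exceeds $b$, and (1) still holds, also after restriction to oracle decisions.

### 4.2 The Best Safe Method

A safe method for a model that is not log-convex must leave the model. The empirical distribution is one such method, but it makes no use of $\mathcal M$. Define *hull ETO* by $\hat P_n=P_{\hat\pi}$, where $\hat\pi$ maximizes the concave function
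$$\pi\mapsto\int P_n\log p_\theta\,\pi(d\theta)-\log Z_\pi.$$
For a given problem, let
$$r^-(t)=\inf\{\mathrm{KL}(Q\|P):Q\in\mathcal H,\ \text{some minimizer of }v(\cdot,Q)\text{ has regret}>t\},$$
and define $r^+(t)$ in the same way with "every" in place of "some".

**Theorem 3 (Optimality of the Hull).** Let $P\in\mathcal M$.

1. Hull ETO is safe. For every problem and threshold,
$$\limsup_n\tfrac1n\log\mathbb P(R^{\rm hull}>t)\le-r^-(t).$$
2. Every safe decision-blind method $A$ satisfies, for every bounded problem and every threshold,
$$\liminf_n\tfrac1n\log\mathbb P(R^A>t)\ge-r^+(t).$$

The two exponents differ only through ties. They agree when the minimizers are unique, and Appendix B.2 shows that they always agree after an arbitrarily small perturbation of the cost. Thus one estimator is best for all costs, thresholds and true distributions simultaneously.

The key to the second part is that safety on $\mathcal M$ forces consistency at geometric averages of its members, even though these averages are never the truth.

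Theorem 3 also says how to prepare for a stated amount of misspecification. Enlarge $\mathcal M$ to the densities proportional to $p_\theta e^g$, with $g$ in a chosen sup-norm compact set, and apply hull ETO to the enlarged model.

The hull of a small model can be so large that nothing is gained.

**Proposition 2 (Gaussian Mixtures).** Let $\mathcal M$ consist of all two-component Gaussian mixtures on $\mathbb R$ whose components share an unknown variance, and let $A$ be safe on $\mathcal M$. Take any $P\in\mathcal M$ and any bounded threshold problem with $\mathbb E_Pf<b<\operatorname{ess\,sup}f$. Then the error probabilities of $A$ and IEO have the same exponential rate.

This model is not compact, and the proof uses Assumption 1 only for its finite subfamilies. On these problems, knowing a correct four-parameter model does not improve the exponent of any safe decision-blind method.

### 4.3 Stochastic Dominance Without Error Terms

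We return to the smooth setting of Elmachtoub et al. (2025). Decisions are indexed by $\theta$, and we write $\ell(\theta,z)=c(w_\theta,z)$ and $R(\theta)=R(w_\theta)$.

**Assumption 2.** We have $p_\theta\propto e^{\theta^\top T}$, where $\Theta$ is a compact convex subset of the interior of the natural parameter space. The truth is $P=P_{\theta_0}$ with $\theta_0$ interior to $\Theta$. Moreover:

1. $\ell$ is twice continuously differentiable in $\theta$. It and its first two derivatives are bounded by a function $F(z)$ with $\sup_\theta\mathbb E_\theta F^m<\infty$ for all $m$.
2. For each $\theta$, the function $u\mapsto\mathbb E_\theta\ell(u,z)$ is uniquely minimized at $\theta$, with zero gradient and positive definite Hessian.
3. For each $\theta$, the vector $(T(z),\nabla\ell(\theta,z))$ has nonsingular covariance under $P_\theta$.

The last condition makes IEO strictly less efficient than ETO in every direction.

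**Theorem 4 (Exact Dominance).** Suppose Assumption 2 holds. Let $\bar t>0$ be such that $\{R\le\bar t\}$ lies in the interior of $\Theta$ and contains no critical point of $R$ other than $\theta_0$.

1. For each $\varepsilon>0$ there are $\eta>0$ and $n_0$ such that
$$\mathbb P(R^{\rm ETO}>t)\le\mathbb P(R^{\rm IEO}>t)^{1+\eta}\qquad\text{for all }n\ge n_0,\ \ \varepsilon/n\le t\le\bar t.$$
2. Suppose also that the characteristic functions of $T(z)$ and $\nabla\ell(\theta_0,z)$ under $P$ lie in $L^m$ for some finite $m\ge1$. Then, for all sufficiently large $n$,
$$\min\{R^{\rm ETO},\bar t\}\preceq_{\rm st}\min\{R^{\rm IEO},\bar t\}.$$

In a curved model, one might try to recover dominance by following ETO on typical samples and switching to IEO on unusual ones. No such procedure works for all costs, even if it may depend on the cost.

**Proposition 3.** Let $\Theta\subset\mathbb R^q$ and let $\theta_1$ be interior. Suppose $\log p_\theta$ is differentiable at $\theta_1$, with score $s$ and nonsingular information $\mathcal I$. Suppose also that, under $P_{\theta_1}$,
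$$\sqrt n(\hat\theta-\theta_1)=\mathcal I^{-1}\sqrt nP_ns+o_P(1).$$
Let $\theta_0$ be such that $f=\log(p_{\theta_1}/p_{\theta_0})$ is correlated with $s$ under $P_{\theta_1}$, but is not an affine function of $s$.

Then the threshold problem with payoff $f$ and price $b=\mathbb E_{\theta_1}f$ is reduced. Any procedure $A$ that agrees with ETO with $P_{\theta_1}$-probability tending to one satisfies, under $P=P_{\theta_0}$,
$$\frac1{\sqrt n}\log\frac{\mathbb P(R^A>0)}{\mathbb P(R^{\rm IEO}>0)}\longrightarrow\infty.$$

Such a $\theta_0$ exists unless the model near $\theta_1$ lies in the exponential family through $P_{\theta_1}$ generated by $s$. Indeed, $\operatorname{cov}_{\theta_1}(s,f)=\mathcal I(\theta_1-\theta_0)+o(\|\theta_1-\theta_0\|)$ is nonzero for all nearby $\theta_0\ne\theta_1$.

## 5 Conclusions and Discussions

Correct specification does not by itself give ETO lighter regret tails. The quantity $\Delta(P)$ measures its worst-case loss exactly, and it responds both to misspecification and to curvature. A modeler who wants one fit for many decision problems, and accepts no exponential loss against IEO, can exploit the log-convex hull of the model and nothing finer.

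The negative results are worst-case over costs, so ETO may still be preferable for a particular cost in a curved model. The second part of Theorem 3 uses safety on all decision sets, not only reduced ones. The sample size in Theorem 4 is not explicit. Contextual problems and efficient computation of hull ETO remain to be studied.

## References

Arcones, M. A. (2006). Large deviations for M-estimators. *Annals of the Institute of Statistical Mathematics*, 58.

Bahadur, R. R. (1960). On the asymptotic efficiency of tests and estimates. *Sankhyā*, 22.

Bhattacharya, R. N. and Ranga Rao, R. (1976). *Normal Approximation and Asymptotic Expansions*. Wiley.

Csiszár, I. and Matúš, F. (2003). Information projections revisited. *IEEE Transactions on Information Theory*, 49.

Donti, P., Amos, B. and Kolter, J. Z. (2017). Task-based end-to-end model learning in stochastic optimization. *NeurIPS*.

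Efron, B. (1975). Defining the curvature of a statistical problem. *Annals of Statistics*, 3.

Elmachtoub, A. N. and Grigas, P. (2022). Smart "predict, then optimize". *Management Science*, 68.

Elmachtoub, A. N., Lam, H., Lan, H. and Zhang, H. (2025). Dissecting the impact of model misspecification in data-driven optimization. *AISTATS*.

Elmachtoub, A. N., Lam, H., Zhang, H. and Zhao, Y. (2023). Estimate-then-optimize versus integrated-estimation-optimization versus sample average approximation: A stochastic dominance perspective. Preprint.

Fu, J. C. (1982). Large sample point estimation: A large deviation theory approach. *Annals of Statistics*, 10.

Genest, C. and Zidek, J. V. (1986). Combining probability distributions: A critique and an annotated bibliography. *Statistical Science*, 1.

Hu, Y., Kallus, N. and Mao, X. (2022). Fast rates for contextual linear optimization. *Management Science*, 68.

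Kester, A. D. M. and Kallenberg, W. C. M. (1986). Large deviations of estimators. *Annals of Statistics*, 14.

Lam, H. (2021). On the impossibility of statistically improving empirical optimization: A second-order stochastic dominance perspective. arXiv:2105.13419.

Lam, H. and Wang, T. (2026). Achieving first-order statistical improvements in data-driven optimization: From no-free-lunch to amplified decision perturbation. arXiv:2608.04312.

Lan, H., Liao, L., Elmachtoub, A. N., Kroer, C., Lam, H. and Zhang, H. (2025). The bias-variance tradeoff in data-driven optimization: A local misspecification perspective. *NeurIPS*.

Phelps, R. R. (1957). Convex sets and nearest points. *Proceedings of the American Mathematical Society*, 8.

Robbins, H. (1970). Statistical methods related to the law of the iterated logarithm. *Annals of Mathematical Statistics*, 41.

Sievers, G. L. (1978). Estimates of location: A large deviation comparison. *Annals of Statistics*, 6.

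van der Vaart, A. W. (2000). *Asymptotic Statistics*. Cambridge University Press.

Van Parys, B. P. G., Mohajerin Esfahani, P. and Kuhn, D. (2021). From data to decisions: Distributionally robust optimization is optimal. *Management Science*, 67.

## A Further Details and Proofs for Section 3

### A.1 Supporting Lemmas

By Assumption 1 and Scheffé's lemma, $\theta\mapsto P_\theta$ is continuous in total variation. Since $K$ is uniformly integrable over the model, $\theta\mapsto\mathrm{KL}(P_\theta\|P)$ is finite and continuous.

For $|G|$ bounded by a multiple of $1+K$, we use the Gibbs variational formula
$$\log\mathbb E_Pe^G=\sup_{Q:\,\mathrm{KL}(Q\|P)<\infty}\{\mathbb E_QG-\mathrm{KL}(Q\|P)\}.\tag{2}$$
Taking $Q=P_\theta$ and $G=\sum_j\lambda_j\log(p_\theta/p_{\theta_j})$ gives $J_P(\theta)\le\mathrm{KL}(P_\theta\|P)$. Taking all $\lambda_j=0$ gives $J_P(\theta)\ge0$.

The first lemma is Bahadur's change of measure.

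**Lemma 1.** Suppose $\mathrm{KL}(Q\|P)<\infty$.

1. If events $A_n$ have $Q$-probability bounded away from zero along a subsequence, then $\mathbb P(A_n)\ge\exp\{-n\mathrm{KL}(Q\|P)-o(n)\}$ along it.
2. Suppose $\mathbb E_QF<\infty$ and every minimizer of $v(\cdot,Q)$ has regret above $t$. Suppose $\mathbb E_{\hat P_n}g\to\mathbb E_Qg$ in $Q$-probability whenever $|g|\le F$. Then the method $A$ based on $\hat P_n$ has $\mathbb P(R^A>t)\ge\exp\{-n\mathrm{KL}(Q\|P)-o(n)\}$.

*Proof.* For part 1, fix $\epsilon>0$ and intersect $A_n$ with the event $P_n\log(dQ/dP)\le\mathrm{KL}(Q\|P)+\epsilon$. This event has $Q$-probability tending to one, and on it the likelihood ratio is at most $e^{n(\mathrm{KL}(Q\|P)+\epsilon)}$.

For part 2, dominated convergence and compactness give a finite cover of $\Omega$ by balls $B$ with $\mathbb E_Q[\sup_Bc-\inf_Bc]\le\epsilon$. Applying the hypothesis to these finitely many brackets shows that $v(\cdot,\hat P_n)\to v(\cdot,Q)$ uniformly, in $Q$-probability. The compact set $\{R\le t\}$ contains no minimizer of $v(\cdot,Q)$. Hence $R^A>t$ with $Q$-probability tending to one, and part 1 applies. ∎

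For IEO, one bad minimizer suffices. Moving $Q$ slightly away from $P$ breaks ties in favor of decisions with larger regret.

**Lemma 2.** If some minimizer $w$ of $v(\cdot,P_\theta)$ has $R(w)>t$, then
$$\mathbb P(R^{\rm IEO}>t)\ge\exp\{-n\mathrm{KL}(P_\theta\|P)-o(n)\}.$$

*Proof.* Let $P'$ be $P$ conditioned on $\{p\le Lp_\theta\}$. Take $L$ so large that
$$\sup_{w'}|v(w',P')-v(w',P)|<(R(w)-t)/2.$$
For small $s>0$, the measure $Q_s=(1+s)P_\theta-sP'$ is a probability distribution. As $s\downarrow0$, we have $dQ_s/dP_\theta\to1$ uniformly, so $\mathrm{KL}(Q_s\|P)\to\mathrm{KL}(P_\theta\|P)$.

If $w'$ minimizes $v(\cdot,Q_s)$, then
$$s\,[v(w',P')-v(w,P')]\ge(1+s)[v(w',P_\theta)-v(w,P_\theta)]\ge0.$$
Thus $R(w')>t$. Apply Lemma 1.2 with $Q=Q_s$ and $\hat P_n=P_n$, and let $s\downarrow0$. ∎

The next lemma is a large deviation principle for maximum likelihood; compare Arcones (2006). We prove the form we need.

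**Lemma 3.**

1. For closed $S\subset\Theta$, $\ \limsup_n\frac1n\log\mathbb P(\hat\theta\in S)\le-\inf_SJ_P$.
2. For bounded $f$ and $b<\mathbb E_\theta f$, $\ \liminf_n\frac1n\log\mathbb P(\mathbb E_{\hat\theta}f>b)\ge-J_P(\theta)$.

*Proof.* Fix $\epsilon\in(0,1)$.

*Part 1.* For $\theta\in S$, choose $G=\sum_j\lambda_j\log(p_\theta/p_{\theta_j})$ with $-\log\mathbb E_Pe^G\ge J_P(\theta)-\epsilon$, and put $\Lambda=\sum_j\lambda_j$. If $d(\hat\theta,\theta)<\rho$, the maximality of $\hat\theta$ gives $P_n(G+\Lambda\rho K)\ge0$. By the Markov and Hölder inequalities, this event has probability at most
$$\big[(\mathbb E_Pe^G)^{1-\epsilon}(\mathbb E_Pe^{\Lambda\rho K/\epsilon})^\epsilon\big]^n.$$
For small $\rho$, this is at most $\exp\{-n[(1-\epsilon)(J_P(\theta)-\epsilon)-\epsilon]\}$. Cover $S$ by finitely many such balls and let $\epsilon\downarrow0$.

*Part 2.* We may assume that the compact set $S=\{\theta':\mathbb E_{\theta'}f\le b\}$ is nonempty. Pinsker's inequality gives $\mathrm{KL}(P_\theta\|P_{\theta'})\ge\kappa>0$ on $S$. Take a finite $\rho$-net $\{\theta_j\}\subset S$, and let $g_j=\log(p_\theta/p_{\theta_j})$.

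Consider minimizing $\mathrm{KL}(Q\|P)$ subject to $\mathbb E_Qg_j\ge0$ for all $j$. This convex program has finitely many constraints, and $P_\theta$ is strictly feasible. Lagrange duality and (2) show that its value is at most $J_P(\theta)$. Choose a feasible $Q$ with $\mathrm{KL}(Q\|P)\le J_P(\theta)+\epsilon$, and set $Q'=(1-\epsilon)Q+\epsilon P_\theta$. Then
$$\mathbb E_{Q'}g_j\ge\epsilon\kappa,\qquad\mathrm{KL}(Q'\|P)\le J_P(\theta)+\epsilon+\epsilon\,\mathrm{KL}(P_\theta\|P).$$

Applying (2) to $aK$ bounds $\mathbb E_{Q'}K$ by a constant $B$ that does not depend on the net. We may therefore choose $\rho$ at the outset so that $\rho B<\epsilon\kappa$. With $Q'$-probability tending to one, $P_ng_j>\rho P_nK$ for every $j$. On this event $\theta$ has higher likelihood than every point of $S$, so $\hat\theta\notin S$. Apply Lemma 1.1 and let $\epsilon\downarrow0$. ∎

### A.2 Proof of Theorem 1

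*Upper bound.* Fix a problem and $t$. Let $S$ be the set of $\theta$ for which some minimizer of $v(\cdot,P_\theta)$ has regret above $t$. If $S$ is empty, the tail of ETO is zero.

Otherwise let $r=\inf_{\theta\in S}\mathrm{KL}(P_\theta\|P)$. By continuity, $J_P\ge r-\Delta(P)$ on the closure of $S$. Lemmas 3.1 and 2 give
$$\mathbb P(R^{\rm ETO}>t)\le e^{-n(r-\Delta(P))+o(n)},\qquad\mathbb P(R^{\rm IEO}>t)\ge e^{-nr-o(n)}.$$
Hence $\mathcal L^{\rm ETO}\le\Delta(P)$.

*Lower bound.* Any $t<0$ gives $\mathcal L^{\rm ETO}=0$, so assume $\Delta(P)>0$. Fix $\theta$ with $\mathrm{KL}(P_\theta\|P)>J_P(\theta)$, and a positive $\epsilon$ smaller than their difference. Let $f$ be $\log(p_\theta/p)$ clipped to $[-L,L]$. For large $L$, and every $b<\mathbb E_\theta f$ close enough to $\mathbb E_\theta f$,
$$b-\log\mathbb E_Pe^f>\mathrm{KL}(P_\theta\|P)-\epsilon>0.\tag{3}$$
In the resulting threshold problem, ETO errs whenever $\mathbb E_{\hat\theta}f>b$. By (1) and Lemma 3.2,
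$$\mathcal L^{\rm ETO}(P,c,0)\ge\mathrm{KL}(P_\theta\|P)-J_P(\theta)-\epsilon.$$
Let $\epsilon\downarrow0$ and take the supremum over $\theta$.

*Reduced problems.* The distribution $P_\theta$ strictly prefers to pay. It suffices to find $\theta'$ with $\mathbb E_{\theta'}f<\mathbb E_\theta f$, since $b$ can then be placed between the two.

Let $\theta^\circ$ minimize $\mathrm{KL}(P_{\theta'}\|P)$ over $\theta'$. If $P_{\theta^\circ}\ne P_\theta$, then
$$\mathbb E_{\theta^\circ}\log\frac{p_\theta}p=\mathrm{KL}(P_{\theta^\circ}\|P)-\mathrm{KL}(P_{\theta^\circ}\|P_\theta)<\mathbb E_\theta\log\frac{p_\theta}p,$$
so $\theta'=\theta^\circ$ works for large $L$. This covers case 1, where $P_{\theta^\circ}=P\ne P_\theta$.

In case 2, the remaining possibility is that $\theta=\theta^\circ$ is the interior minimizer. Some bounded $g$ has $\nabla_\theta\mathbb E_\theta g\ne0$ there. Adding a suitable small multiple of $g$ to $f$ makes $\nabla_\theta\mathbb E_\theta f\ne0$, and keeps (3) valid for $b$ close to the new $\mathbb E_\theta f$. A nearby $\theta'$ then works. ∎

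### A.3 Proof of Proposition 1

At $\theta=\theta^{\rm KL}$, each $\log(p_\theta/p_{\theta_j})$ has nonnegative mean under $P$. Jensen's inequality gives $J_P(\theta^{\rm KL})=0$, which proves the lower bound.

Now let $\mathcal M$ be log-convex, and fix $\theta,\theta'$. The density $p_s=p_\theta^{1-s}p_{\theta'}^s/Z_s$ belongs to the model. Using it in the definition of $J_P$ with $\lambda=1/s$ gives
$$J_P(\theta)\ge-\frac1s\log Z_s-\log\mathbb E_\theta\frac p{p_{\theta'}}.$$
Since $Z_s=\mathbb E_\theta(p_{\theta'}/p_\theta)^s$, the first term tends to $\mathrm{KL}(P_\theta\|P_{\theta'})$ as $s\downarrow0$. Subtract the resulting inequality from
$$\mathrm{KL}(P_\theta\|P)=\mathrm{KL}(P_\theta\|P_{\theta'})-\mathbb E_\theta\log\frac p{p_{\theta'}}$$
to obtain the upper bound. The last claim follows from Hoeffding's lemma and Theorem 1. ∎

## B Further Details and Proofs for Section 4

### B.1 Proofs for Section 4.1

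The following lemma underlies Theorems 2 and 3 and Proposition 2.

**Lemma 4 (Safety Forces Consistency on the Hull).** Let $A$ be safe, and let $Q=P_\pi$ with $\pi$ finitely supported. Then $\mathbb E_{\hat P_n}g\to\mathbb E_Qg$ in $Q$-probability for every bounded $g$. If $\hat P_n\in\mathcal M$ always, safety on bounded reduced threshold problems suffices.

*Proof.* Suppose the conclusion fails. After rescaling and possibly changing sign, there are $|g|\le1$ and $\eta>0$ such that the event
$$\mathbb E_{\hat P_n}g>\mathbb E_Qg+\eta\tag{4}$$
has $Q$-probability bounded away from zero along a subsequence.

Let $\pi$ put weights $\pi_j$ on $\theta_1,\dots,\theta_m$. Define
$$h_j=\sum_i\pi_i\log p_{\theta_i}-\log p_{\theta_j},\qquad f_j=h_j\mathbf 1\{K\le L\}+\eta g,\qquad b_j=\mathbb E_Qf_j+\eta^2.$$
Each $f_j$ is bounded, and $h_j=\log(dQ/dP_{\theta_j})+\log Z_\pi$. As $L\to\infty$, dominated convergence gives
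$$b_j-\log\mathbb E_{\theta_j}e^{f_j}\longrightarrow\mathrm{KL}(Q\|P_{\theta_j})+\eta^2-\log\mathbb E_Qe^{\eta(g-\mathbb E_Qg)}.$$
The last logarithm is at most $\eta^2/2$ by Hoeffding's lemma. Fix $L$ so large that, for every $j$,
$$b_j-\log\mathbb E_{\theta_j}e^{f_j}\ge\mathrm{KL}(Q\|P_{\theta_j})+\eta^2/3.\tag{5}$$

Since $\sum_j\pi_jh_j=0$ pointwise,
$$\sum_j\pi_j(\mathbb E_{\hat P_n}f_j-b_j)=\eta\,(\mathbb E_{\hat P_n}g-\mathbb E_Qg-\eta).$$
Thus (4) implies $\mathbb E_{\hat P_n}f_j>b_j$ for some $j$. For one fixed $j$, this event has $Q$-probability bounded away from zero along a further subsequence.

Now let the truth be $P_{\theta_j}$, and consider the threshold problem $(f_j,b_j)$. Paying is wrong by (5). By Lemma 1.1, method $A$ pays with probability at least $\exp\{-n\mathrm{KL}(Q\|P_{\theta_j})-o(n)\}$ along the subsequence. Comparing with (1) and (5) yields $\mathcal L^A\ge\eta^2/3$, which contradicts safety.

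If $\hat P_n\in\mathcal M$, this problem is reduced. Some value of $\hat P_n$ strictly prefers to pay, and $P_{\theta_j}$ strictly prefers not to. ∎

**Proof of Theorem 2.** Proposition 1 gives $1\Rightarrow2$, Theorem 1 gives $2\Rightarrow3$, and $3\Rightarrow4$ is immediate.

For $4\Rightarrow1$, suppose a geometric average $Q$ of two members lies outside $\mathcal M$. Each $\theta$ then has a bounded function $g$ and a neighborhood on which $|\mathbb E_{\theta'}g-\mathbb E_Qg|$ is bounded away from zero. By compactness, there are bounded $g_1,\dots,g_m$ with
$$\inf_\theta\max_i|\mathbb E_\theta g_i-\mathbb E_Qg_i|>0.$$
Since $\hat P_n\in\mathcal M$, this contradicts Lemma 4.

The implication $5\Rightarrow1$ is direct. For $1\Rightarrow5$, fix $\theta_0$ and center the functions $\log(p_\theta/p_{\theta_0})$ under $P_{\theta_0}$. They form a convex subset of $L^2(P_{\theta_0})$ containing zero. This set is a Lipschitz image of $\Theta\subset\mathbb R^q$, so it has Hausdorff dimension at most $q$ and contains no $(q+1)$-dimensional simplex. Its span therefore has dimension at most $q$. A basis of the span is a sufficient statistic, and the coordinates of the set are the natural parameters. ∎

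### B.2 Proofs for Section 4.2

**Proof of Theorem 3.** We first check that $\mathcal H$ satisfies Assumption 1. The probability measures on $\Theta$ form a compact space under the Wasserstein distance $W_1$, and
$$\Big|\int\log p_\theta(z)\,(\pi-\pi')(d\theta)\Big|\le K(z)W_1(\pi,\pi').$$
Jensen's inequality gives $e^{-\mathbb E_PK}\le Z_\pi\le1$ and $p_\pi\le Z_\pi^{-1}\int p_\theta\,\pi(d\theta)$. Hence $e^{aK}$ and each cost envelope have uniformly bounded means over $\mathcal H$. Jensen's inequality also gives
$$\log Z_{\pi'}-\log Z_\pi\ge-W_1(\pi,\pi')\,\mathbb E_{P_\pi}K,$$
and the same with $\pi,\pi'$ exchanged. So Assumption 1 holds for $\mathcal H$ after adding a constant to $K$.

*Part 1.* The hull is log-convex and contains $P$. By Proposition 1, its function $J_P$ equals $\mathrm{KL}(P_\pi\|P)$. Theorem 1 gives safety. Lemma 3.1, applied to the closure of the set defining $r^-(t)$, gives the tail bound.

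*Part 2.* Suppose every minimizer of $v(\cdot,P_\pi)$ has regret above $t$. Take finitely supported $\pi_k\to\pi$. Then $\mathrm{KL}(P_{\pi_k}\|P)\to\mathrm{KL}(P_\pi\|P)$, and $v(\cdot,P_{\pi_k})\to v(\cdot,P_\pi)$ uniformly. For large $k$, every minimizer of $v(\cdot,P_{\pi_k})$ also has regret above $t$. Lemmas 4 and 1.2 give
$$\liminf_n\tfrac1n\log\mathbb P(R^A>t)\ge-\mathrm{KL}(P_{\pi_k}\|P).$$
Let $k\to\infty$ and optimize over $\pi$. ∎

*Removing ties.* For $0\le s<1$, consider the cost $c(w,z)-sR(w)$ with threshold $(1-s)t$. The set of decisions above the threshold does not change. Call the resulting exponents $r_s^\pm$.

Let $s<s'$, and let $w,w'$ minimize the two perturbed expected costs under the same $Q$. Adding their optimality inequalities gives $R(w')\ge R(w)$. Hence $r_{s'}^+\le r_s^-\le r_s^+$. The intervals $(r_s^-,r_s^+)$ are therefore disjoint, so $r_s^-=r_s^+$ for all but countably many $s$.

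**Proof of Proposition 2.** By Cramér's theorem, the error exponent of IEO is
$$I=\sup_{s\ge0}\{sb-\log\mathbb E_Pe^{sf}\}.$$
Safety shows that the exponent of $A$ is at least $I$.

For the reverse bound, fix $\epsilon>0$. Tilt $P$ by $sf$, with $s$ slightly above the maximizer, and approximate $sf$ boundedly almost everywhere by smooth compactly supported functions. This gives a distribution $Q$ with density $p_Q\propto pe^g$, where $g$ is smooth and compactly supported, such that $\mathbb E_Qf>b$ and $\mathrm{KL}(Q\|P)<I+\epsilon$.

The second derivative of $\log p_Q$ is bounded below. So $\psi(z)=\log p_Q(z)+z^2/(2\sigma^2)$ is convex for small $\sigma$. It is the increasing limit of maxima of finitely many tangent lines, each of the form
$$\psi_k(z)=\alpha+\beta z+\sum_{j=1}^mc_j(z-y_j)_+,\qquad c_j>0.$$

The density proportional to $e^{-z^2/(2\sigma^2)}(1+e^{kmc_j(z-y_j)})$ belongs to $\mathcal M$. For $k\ge2$, give each of these $m$ densities weight $1/(km)$. Give the remaining weight to a Gaussian of variance $\sigma^2$ whose mean produces the linear term $\beta z$. The geometric average $Q_k$ has density proportional to $\exp\{\tilde\psi_k(z)-z^2/(2\sigma^2)\}$, where $|\tilde\psi_k-\psi_k|\le(\log2)/k$.

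These unnormalized densities converge pointwise to $p_Q$ and are at most $2p_Q\le Cp$. Dominated convergence gives $\mathbb E_{Q_k}f>b$ and $\mathrm{KL}(Q_k\|P)<I+\epsilon$ for large $k$.

Every finite subfamily of $\mathcal M$ satisfies Assumption 1 with $K=C(1+z^2)$. By Lemma 4, method $A$ pays with $Q_k$-probability tending to one. Lemma 1.1 shows that its exponent under $P$ is at most $I+\epsilon$. ∎

### B.3 Proofs for Section 4.3

**Proof of Theorem 4.** Constants $c,C>0$ do not depend on $n$, $t$ or $\theta$. Put $k(\theta)=\mathrm{KL}(P_\theta\|P)$. Compactness and Assumption 2 give
$$k(\theta)\asymp R(\theta)\asymp\|\theta-\theta_0\|^2,\qquad\mathbb E_\theta[\ell(u,z)-\ell(\theta,z)]\ge2\mu\|u-\theta\|^2,$$
for some $\mu>0$. On $\{R\le\bar t\}$ we also have $\|\nabla R\|^2\asymp R$.

For $0<t\le\bar t$, let $\theta_t$ minimize $k$ over $\{R\ge t\}$, and put $r=k(\theta_t)$. Since $k$ increases strictly along rays from $\theta_0$, we have $R(\theta_t)=t$ and $r\asymp t$.

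*Step 1: a distribution that misleads IEO at lower entropy cost.* Let $U=(1,T,\nabla\ell(\theta,\cdot))$. By Assumption 2.3, continuity and uniform integrability, the matrices $\mathbb E_\theta[UU^\top\mathbf 1\{F+\|T\|\le L\}]$ are uniformly invertible for large $L$. So there is a linear combination $h$ of the truncated coordinates of $U$ with
$$\mathbb E_\theta h=0,\quad\mathbb E_\theta[hT]=\theta-\theta_0,\quad\mathbb E_\theta[h\nabla\ell(\theta,z)]=0,\quad\|h\|_\infty\le C\|\theta-\theta_0\|.$$

Define $dQ_\theta=(1-\sigma h)\,dP_\theta$ for a small fixed $\sigma>0$ with $|\sigma h|\le1/2$. Bounding relative entropy by the chi-square divergence gives
$$\mathrm{KL}(Q_\theta\|P)=\mathrm{KL}(Q_\theta\|P_\theta)+k(\theta)-\sigma\|\theta-\theta_0\|^2\le k(\theta)-(\sigma-C\sigma^2)\|\theta-\theta_0\|^2.$$
Also $|\mathbb E_\theta[h(\ell(u,z)-\ell(\theta,z))]|\le C\|u-\theta\|^2$, because the linear term vanishes. For small $\sigma$ and some $\beta\in(0,1/4)$, we therefore have
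$$\mathrm{KL}(Q_\theta\|P)\le(1-4\beta)k(\theta),\qquad\mathbb E_{Q_\theta}[\ell(u,z)-\ell(\theta,z)]\ge\mu\|u-\theta\|^2.\tag{6}$$

*Step 2: lower bound for IEO.* Let $\hat u$ be the IEO parameter. By (6) and its empirical optimality,
$$\mu\|\hat u-\theta\|\le\sup_u\|(P_n-\mathbb E_{Q_\theta})\nabla\ell(u,\cdot)\|.$$
The gradients have envelope $F$ and are $F$-Lipschitz in a bounded finite-dimensional parameter. The bracketing maximal inequality bounds the $Q_\theta$-mean of the right side by $C\|F\|_{L^2(Q_\theta)}/\sqrt n$ (van der Vaart, 2000, Example 19.7 and Corollary 19.35). Thus $\|\hat u-\theta\|\le C/\sqrt n$ with $Q_\theta$-probability at least $3/4$.

Choose $\theta=\theta_t+\gamma\nabla R(\theta_t)$ with a small fixed $\gamma>0$. Then $\theta\in\Theta$, $R(\theta)\ge(1+c\gamma)t$ and $k(\theta)\le(1+\beta)r$. Once $nt$ exceeds a constant, $\|\hat u-\theta\|\le C/\sqrt n$ implies $R(\hat u)>t$.

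Under $Q_\theta$, the variable $\log(dQ_\theta/dP)$ has mean at most $(1-3\beta)r$ and variance at most $Ct$. By Chebyshev's inequality, its sample sum is at most $(1-3\beta)nr+C\sqrt{nt}$ with probability at least $3/4$. Changing measure on the intersection of the two events gives, for $nt$ above a constant,
$$\mathbb P(R^{\rm IEO}>t)\ge\tfrac12e^{-(1-3\beta)nr-C\sqrt{nt}}\ge e^{-(1-2\beta)nr}.\tag{7}$$

*Step 3: upper bound for ETO.* We use the method of mixtures (Robbins, 1970). The function $\lambda_n(\theta)=nP_n\log(p_\theta/p)$ is concave, with Hessian bounded in norm by $Cn$. Optimality of $\hat\theta$ gives $(P_nT-\mathbb E_{\hat\theta}T)^\top(\hat\theta-\theta_0)\ge0$, and hence $\lambda_n(\hat\theta)\ge nk(\hat\theta)$.

Let $\tilde\theta=\theta_0+(1-\beta/4)(\hat\theta-\theta_0)$. Concavity gives $\lambda_n(\tilde\theta)\ge(1-\beta/4)nk(\hat\theta)$. For large $n$, the ball of radius $n^{-1/2}$ around $\tilde\theta$ lies in $\Theta$. On the half of it where the linear Taylor term is nonnegative, $\lambda_n\ge\lambda_n(\tilde\theta)-C$. Therefore
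$$\int_\Theta\frac{n^{q/2}e^{\lambda_n(\theta)}}{(1+\sqrt n\|\theta-\theta_0\|)^{q+1}}\,d\theta\ge\frac{c\,e^{(1-\beta/4)nk(\hat\theta)}}{(1+nk(\hat\theta))^{(q+1)/2}}\ge c\,e^{(1-\beta/2)nk(\hat\theta)}.$$
The left side has bounded mean, since $\mathbb E_Pe^{\lambda_n(\theta)}=1$. Markov's inequality gives, for $nt$ above a constant,
$$\mathbb P(R^{\rm ETO}>t)\le\mathbb P(k(\hat\theta)\ge r)\le e^{-(1-\beta)nr}.$$
Since $(1-2\beta)(1+\beta)\le1-\beta$, this and (7) prove part 1 with $\eta=\beta$ when $nt\ge C_0$, for some constant $C_0$.

*Step 4: the range $\varepsilon\le nt\le C_0$.* Let $V=\nabla^2R(\theta_0)$ and $\mathcal I=\operatorname{var}_P(T)$. Both estimators are asymptotically linear (van der Vaart, 2000, Theorem 5.23), with influence functions
$$\phi^{\rm ETO}=\mathcal I^{-1}(T-\mathbb E_PT),\qquad\phi^{\rm IEO}=-V^{-1}\nabla\ell(\theta_0,\cdot).$$
Let $\Sigma^{\rm ETO},\Sigma^{\rm IEO}$ be their covariances. Differentiating $\mathbb E_\theta\nabla\ell(\theta,z)=0$ gives $\operatorname{cov}(\phi^{\rm IEO},T)=I$. As in Elmachtoub et al. (2023), it follows that
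$$\Sigma^{\rm IEO}-\Sigma^{\rm ETO}=\operatorname{var}(\phi^{\rm IEO}-\phi^{\rm ETO}),$$
and this matrix is positive definite by Assumption 2.3.

For either method $A$, $nR^A$ converges in law to a weighted sum of independent $\chi^2_1$ variables. The weights are the eigenvalues of $\frac12V^{1/2}\Sigma^AV^{1/2}$, and each ordered weight is strictly smaller for ETO. On $[\varepsilon,C_0]$ the limiting tails are thus continuous, strictly ordered, and bounded away from $0$ and $1$. Uniform convergence of the distribution functions completes part 1, after decreasing $\eta$.

*Step 5: the range $nt\le\varepsilon$.* Under the additional hypothesis, the densities of $\sqrt nP_n\phi^A$ converge uniformly to that of $N(0,\Sigma^A)$ (Bhattacharya and Ranga Rao, 1976, Theorem 19.1). Let $d^A$ be the value of this Gaussian density at zero. Step 4 gives $d^{\rm ETO}>d^{\rm IEO}$.

Let $E_t=\{x:\frac12x^\top Vx\le t\}$ and $m_t=n^{q/2}\operatorname{vol}(E_t)\asymp(nt)^{q/2}$. Fix a small $\xi>0$. For large $n$ and all $0<t\le\varepsilon/n$,
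$$(1-\xi)E_t\subset\{R\le t\}-\theta_0\subset(1+\xi)E_t.$$
We have $\hat\theta=\theta$ whenever $P_nT=\mathbb E_\theta T$, and the map $\theta\mapsto\mathcal I^{-1}\mathbb E_\theta T$ has derivative $I$ at $\theta_0$. Hence, uniformly in this range,
$$\mathbb P(R^{\rm ETO}\le t)\ge(1-\xi)^q\,(d^{\rm ETO}-C\varepsilon-o(1))\,m_t.\tag{8}$$

For IEO, let $D=\sup\|P_n\nabla^2\ell(u,\cdot)-V\|$, with the supremum over $\|u-\theta_0\|\le C/\sqrt n$. If $R(\hat u)\le t$, then $\hat u$ is interior, and its first-order condition gives
$$\|P_n\phi^{\rm IEO}-(\hat u-\theta_0)\|\le CD\sqrt t.$$
When $D\le c\xi$, this places $P_n\phi^{\rm IEO}$ in $(1+2\xi)E_t$. That event has probability at most $(1+2\xi)^q(d^{\rm IEO}+o(1))m_t$.

To handle $D>c\xi$, split the sample into two halves with corresponding quantities $D_1,D_2$, so that $D\le\max(D_1,D_2)$. For one index $i$ we then have both $D_i>c\xi$ and $\|P_n\phi^{\rm IEO}\|\le C(1+D_i)\sqrt t$. Conditional on half $i$, the other half gives $\sqrt nP_n\phi^{\rm IEO}$ a uniformly bounded density. This case therefore has probability at most
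$$Cm_t\sum_{i=1}^2\mathbb E\big[(1+D_i)^q\mathbf 1\{D_i>c\xi\}\big]=o(1)\,m_t,$$
because each $D_i$ tends to zero in probability and has bounded moments of all orders.

Choose $\xi$ and $\varepsilon$ small, and compare with (8). For large $n$ we obtain $\mathbb P(R^{\rm IEO}\le t)\le\mathbb P(R^{\rm ETO}\le t)$ for all $0<t\le\varepsilon/n$, and at $t=0$ by right-continuity. Together with part 1, this proves part 2. ∎

**Proof of Proposition 3.** By Assumption 1 and dominated convergence, $\theta\mapsto\mathbb E_\theta f$ has gradient $\operatorname{cov}_{\theta_1}(s,f)\ne0$ at $\theta_1$. So some member of the model strictly prefers to pay, while $\mathbb E_{\theta_0}f<0<b$. The problem is therefore reduced.

Under $P_{\theta_1}$, the pair
$$X_n=\sqrt n(P_nf-b),\qquad Y_n=\sqrt n(\mathbb E_{\hat\theta}f-b)$$
converges to a centered Gaussian vector $(X,Y)$. Its covariance is that of $f$ and the linear projection of $f$ on $s$. The projection and the residual are both nonzero, so the covariance is nonsingular.

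Fix any $C>0$. The event that $A$ pays and $X_n\le-C$ has $P_{\theta_1}$-probability tending to $\Pr(Y>0,\,X\le-C)>0$. On this event, the likelihood ratio of $P_{\theta_0}$ to $P_{\theta_1}$ is $e^{-nP_nf}\ge e^{-nb+C\sqrt n}$. Hence, under $P_{\theta_0}$ and for large $n$,
$$\mathbb P(R^A>0)\ge c_C\,e^{-nb+C\sqrt n}$$
for some $c_C>0$. Since $\mathbb E_{\theta_0}e^f=1$, inequality (1) gives $\mathbb P(R^{\rm IEO}>0)\le e^{-nb}$. The constant $C$ was arbitrary, which proves the claim. ∎
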